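# Borrowing from outside the sub-domain: minimax tests of partial shape constraints in function-on-scalar regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial shape hypothesis states that a coefficient function is monotone or convex on a sub-interval and says nothing about it elsewhere. We ask whether a test that is valid for every coefficient function outside the sub-interval can gain anything from observations made there. It can, when subject trajectories are smooth and are recorded exactly at $L$ random visits. For a constraint on the $k$th derivative over an interval of length $\delta$, we determine the minimax separation rate for all $n$, $\delta$ and $L\ge k+1$, including its logarithmic factors. Observations inside the interval alone give $(n\delta^{k+1})^{-1/2}$. Outside observations improve on this as soon as $L\ge k+2$. With $L\ge 2k+3$ they square this rate, and gain a further factor $(\log n)^{L-2}$, until the rate $n^{-1/2}$ of completely observed curves is reached. The proof shows that within-subject divided differences certify the smoothness that the null hypothesis does not provide. The gain is lost if validity is required conditionally on the visit times, or if the measurements contain noise of fixed variance.

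## 1 Introduction

Function-on-scalar regression describes the trajectory of subject $i$ by

$$Y_i(t)=\mathbf X_i^\top\boldsymbol\beta(t)+\varepsilon_i(t)\qquad(t\in[0,1]),\tag{1.1}$$

where $\mathbf X_i\in\mathbb R^p$ is a covariate vector and $\varepsilon_i$ is a centered random function. In a longitudinal study each trajectory is seen at a few visits. The scientific question often concerns a shape, such as whether a treatment effect keeps improving during a given period.

Han, Park and Kim [12] developed tests that a coefficient function has a given shape on a sub-interval $\mathcal I$, extending the global constraints of [11]. Their proposal has two aims. The first is to avoid assumptions about the shape outside $\mathcal I$. The second is to use every visit (the *full cohort*) instead of only the visits in $\mathcal I$ (the *sub-cohort*), in the hope of retaining the power of a complete data analysis.

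These aims are in tension. Kernel and spline estimators bring outside observations to bear by smoothing across the endpoints of $\mathcal I$, and this presupposes regularity of $\boldsymbol\beta$ on the other side. We therefore ask:

> *Can a test that is valid for every $\boldsymbol\beta$ outside $\mathcal I$ gain from the visits outside $\mathcal I$, and if so, by how much?*

Existing theory suggests a negative answer. In regression with independent errors, a valid procedure generally cannot profit from smoothness that has not been assumed [2, 15]. Optimal shape tests in that setting [3, 8, 13] need a violation of the $k$th derivative of order at least $(n\delta^{2k+1})^{-1/2}$ when it is confined to an interval of length $\delta$. For longitudinal data, accounting for within-subject correlation is known to improve the variance constant of a smoother [19]. Minimax theory for the mean of sparsely observed curves [6, 14, 16] allows measurement error, assumes a smoothness bound on the mean, and yields nonparametric rates when the number of visits is bounded. Root-$n$ estimation of derivatives has been established for dense synchronous designs [4]. To our knowledge, the question above has not been studied.

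We answer it for smooth error curves recorded without additional noise. Our main result, Theorem 2.4.1, gives matching upper and lower bounds for every $L\ge k+1$. For monotonicity and five visits, the separation rate is

$$n^{-1/2}+\frac1{n\delta^2\log^3n}\quad\text{for the full cohort},\qquad \frac1{\sqrt{n\delta^2}}\quad\text{for the sub-cohort},$$

both truncated at one. Thus the complete data rate is attained on intervals as short as $n^{-1/4}(\log n)^{-3/2}$, with no assumption on $\boldsymbol\beta$ outside them.

The reason is that smooth errors cannot produce a large divided difference within a subject. If none is observed, then $\boldsymbol\beta$ must be close to a function with bounded derivatives. Theorem 2.3.1 quantifies this accurately enough to give the exact logarithmic factor. It is an analogue, for smoothness classes, of the self-correction arguments in polynomial and Lipschitz property testing [5, 9, 17], and its proof uses Favard's interpolation theorem [7, 10]. Our estimator combines three familiar devices: piecewise polynomial multiwavelets [1], multilevel telescoping [20], and differencing of close points in a random design [18].

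Section 2 states the problem, the procedure and the results. Section 3 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2 Methodology

### 2.1 Problem setup

Fix integers $k\ge1$ and $L\ge k+1$, and put $s=L-1$. Subjects are independent and identically distributed. As in [12], subject $i$ contributes $\mathbf X_i$, the visit times $T_{i,\ell}$, and $Y_{i,\ell}=Y_i(T_{i,\ell})$ for $\ell=1,\dots,L$. The visit times are unsorted independent draws from a density $\pi$, independent of $(\mathbf X_i,\varepsilon_i)$.

Write $f[t_0,\dots,t_j]$ for a divided difference. For $f$ with Lipschitz $f^{(s-1)}$, let $\|f\|_s=\max_{j\le s}\|f^{(j)}\|_\infty$. Then $|f[t_0,\dots,t_j]|\le\|f\|_s$ for $j\le s$. We impose the following conditions, with a known constant $M\ge p$.

- **(C1)** $M^{-1}\le\pi\le M$ on $[0,1]$.
- **(C2)** $|\mathbf X|\le M$, and $\Sigma=\mathrm E\,\mathbf X\mathbf X^\top$ has smallest eigenvalue at least $M^{-1}$.
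- **(C3)** $\mathrm E\{\varepsilon(t)\mid\mathbf X\}=0$ for all $t$, and $\|\varepsilon\|_s\le M$ almost surely.

The laws of $T$, $\mathbf X$ and $\varepsilon$ are otherwise unknown. Condition (C3) is an addition to the assumptions of [12], and it excludes a white noise component.

Let $\mathcal I=[a,a+\delta]\subset[0,1]$ with $\delta>0$. The hypotheses are

$$H_0:\ \beta_1[t_0,\dots,t_k]\ge0\ \text{ for all distinct }t_0,\dots,t_k\in\mathcal I,$$

$$H_1(\rho):\ \|\boldsymbol\beta\|_s\le M\ \text{ and }\ \beta_1^{(k)}\le-\rho\ \text{ a.e. on }\mathcal I.$$

Here $k=1$ is partial monotonicity and $k=2$ is partial convexity. Under $H_0$, the function $\boldsymbol\beta$ may be **any Borel function** that satisfies the stated inequality. It need not be continuous or bounded.

Fix $\alpha\in(0,1/2)$. The *separation rate* is the infimum of those $\rho$ for which some test has both error probabilities at most $\alpha$, uniformly over the hypotheses and over (C1)–(C3). It is at most $M$, since $H_1(\rho)$ is empty for $\rho>M$. We consider three kinds of data:

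- $\rho_{\rm full}$ refers to the observations at all visits;
- $\rho_{\rm sub}$ refers to the covariates and the observations with $T_{i,\ell}\in\mathcal I$;
- $\rho_{\rm comp}$ refers to the covariates and the complete curves.

The constants $c$ and $C$, and those implied by $\asymp$, depend only on $(k,L,p,M,\alpha)$. Define

$$v(\delta)=\begin{cases}\delta^{L-2k-2},&L<2k+2,\\ \log(e/\delta),&L=2k+2,\\ 1,&L>2k+2,\end{cases}\qquad\qquad \Lambda=\log\Big(e+\frac1{n\delta^L}\Big),$$

$$R_1=\sqrt{\frac{v(\delta)}n},\qquad\qquad R_2=\frac1{n\delta^{k+1}\Lambda^{L-2}}.$$

### 2.2 Estimation: Within-subject detrending

In this subsection $L\ge k+2$. Let $h$ be the power of $1/2$ with $A\le nh^L<2^LA$, where $A$ is a large constant fixed in the proofs. We take $n$ larger than a constant, so that in particular $h\le1/(16L)$.

Choose a dyadic interval $I_0\subset\mathcal I$ with $|I_0|\ge\delta/4$. Let $a_0$ be its left endpoint and put $w=2^{-k}|I_0|$. With $\Delta_w^k$ the $k$th forward difference, our target is

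$$\theta(f)=w^{-k-1}\int_{a_0}^{a_0+w}\Delta_w^kf(x)\,\mathrm dx=\int\psi f.$$

The function $\psi$ is supported on $I_0$ and is constant on dyadic intervals of length $w$. For smooth $f$, the number $\theta(f)$ is a weighted average of $f^{(k)}$ over $I_0$.

Let $\Pi_u$ be the $L^2$ projection onto functions that are polynomials of degree less than $s$ on each dyadic interval of length $u$. Put $u_0=\max(w,h)$, and let $\mathcal Q$ be the set of dyadic intervals that meet $I_0$ and are longer than $u_0$. It contains at most $2^k$ intervals of each length. Then

$$\Pi_{u_0}\psi=\psi_*+\sum_{Q\in\mathcal Q}\psi_Q,\qquad \psi_*=\Pi_1\psi,\qquad\psi_Q=1_Q\,(\Pi_{|Q|/2}-\Pi_{|Q|})\psi.\tag{2.1}$$

Each $\psi_Q$ is orthogonal to polynomials of degree less than $s$. We may therefore subtract such a polynomial from every trajectory when estimating its integral against $\psi_Q$.

Split $Q\in\mathcal Q$ into $2s-1$ equal parts, and call the odd-numbered parts $Q^1,\dots,Q^s$. Subject $i$ *belongs to* $Q$ if $T_{i,\ell}\in Q^\ell$ for all $\ell\le s$ and $T_{i,L}\in Q$. For such a subject, let $P_i$ be the polynomial of degree less than $s$ through its first $s$ observations, and put

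$$Z_{i,Q}=\mathbf X_i\{Y_{i,L}-P_i(T_{i,L})\}.$$

Divide $Q$ into $m_Q=\lceil(n|Q|^L)^{2/3}\rceil$ equal bins. On each bin, let $\widehat F_Q$ be the average of the $Z_{i,Q}$ whose $T_{i,L}$ lies in that bin. Define $\widehat F_*$ in the same way from $\mathbf X_iY_{i,L}$, using all subjects and $\lceil n^{2/3}\rceil$ bins of $[0,1]$. With $\widehat\Sigma=n^{-1}\sum_i\mathbf X_i\mathbf X_i^\top$, the estimator is

$$\hat\theta=\mathrm e_1^\top\widehat\Sigma^{-1}\Big(\int\psi_*\widehat F_*+\sum_{Q\in\mathcal Q}\int\psi_Q\widehat F_Q\Big).$$

We set $\hat\theta=0$ if a bin is empty or $\widehat\Sigma$ is singular.

With $K=M^2+M$, define the *screening event*

$$\mathcal S=\big\{|Y_{i,\ell}|\le K\ \text{ and }\ |Y_i[T_{i,1},\dots,T_{i,L}]|\le K\ \text{ for all }i,\ell\big\}.$$

It has probability one when $\|\boldsymbol\beta\|_s\le M$.

**Proposition 2.2.1.** *Suppose that $\boldsymbol\beta=g+r$, where $\|g\|_s\le C_0$ and $\int_Q\min(|r|,1)\le C_0h^s|Q|$ for every dyadic $Q$ with $|Q|\ge h$. Then, with $C$ depending also on $C_0$,*

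$$\Pr\big(\mathcal S\cap\{|\hat\theta-\theta(g_1)|>CR_1\}\big)\le\alpha.$$

### 2.3 Certifying smoothness

The next result is deterministic. It says that a function whose divided differences are rarely large is close to a smooth function.

**Theorem 2.3.1.** *Let $f:[0,1]\to\mathbb R^p$ be Borel and let $K'>0$. Let $\mathcal B$ be the set of $\mathbf t\in[0,1]^L$ with distinct coordinates such that $|f[\mathbf t]|>K'$ or $\max_\ell|f(t_\ell)|>K'$. Put*

$$b(x)=\big|\{\mathbf t\in[0,1]^s:(\mathbf t,x)\in\mathcal B\}\big|,\qquad\text{so that}\quad\int_0^1 b=|\mathcal B|.$$

*Suppose that $1/h\ge16L$ is an integer and $|\mathcal B|\le h^L/4$. Then there is a function $g$ with $\|g\|_s\le C$ such that, for all $x\in[0,1]$ and $y\ge1$,*

$$\min\{|f(x)-g(x)|,\,1/y\}\le C\Big\{h^s\sqrt y+\frac{b(x)}{(1+\log y)^{L-2}}\Big\}.\tag{2.2}$$

*Here $C$ depends only on $(L,p,K')$.*

The logarithm has a simple source. A deviation of size $z$ at $x$ is exposed by other visits $t_1,\dots,t_s$ whenever $\prod_\ell|x-t_\ell|$ is much smaller than $z$. Such visits can be spread over many combinations of scales.

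### 2.4 Testing partial shape constraints

For $L\ge k+2$ and a sufficiently large constant $C_*$, our test is

$$\text{reject }H_0\quad\Longleftrightarrow\quad\mathcal S\text{ occurs and }\ \hat\theta<-C_*(R_1+R_2).\tag{2.3}$$

**Theorem 2.4.1.** *Assume (C1)–(C3). For every $L\ge k+1$, uniformly in $n$ and $\mathcal I$,*

$$\rho_{\rm full}\asymp\min\{1,\,R_1+R_2\},\qquad\rho_{\rm sub}\asymp\min\{1,\,(n\delta^{k+1})^{-1/2}\},\qquad\rho_{\rm comp}\asymp n^{-1/2}.$$

*For $L\ge k+2$, the first rate is attained by (2.3). The lower bounds remain true if the laws of $T$, $\mathbf X$ and $\varepsilon$ are known and the null functions are required to be infinitely differentiable.*

Comparing the three rates answers the question of Section 1.

**Corollary 2.4.2.** *Let $n\to\infty$ and $\delta=\delta_n\to0$.*

1. *If $L=k+1$, then $\rho_{\rm full}\asymp\rho_{\rm sub}$.*
2. *If $L\ge k+2$ and $n\delta^{k+1}\to\infty$, then $\rho_{\rm full}=o(\rho_{\rm sub})$.*
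3. *If $L\ge2k+3$, then*
$$\rho_{\rm full}\asymp\min\Big\{1,\ n^{-1/2}+\frac1{n\delta^{k+1}(\log n)^{L-2}}\Big\}.$$
4. *We have $\rho_{\rm full}\asymp\rho_{\rm comp}$ if and only if $L\ge2k+3$ and $\delta^{k+1}\gtrsim n^{-1/2}(\log n)^{-(L-2)}$.*

*Partial monotonicity.* Three visits suffice to borrow, and five suffice to match complete curves. For $L=5$ and $\delta=n^{-1/4}$, the full cohort detects a slope of order $n^{-1/2}$, whereas the sub-cohort needs $n^{-1/4}$. For $L=5$ and $\delta=n^{-1/2}$, the sub-cohort rate does not tend to zero, but the full cohort still detects a slope of order $(\log n)^{-3}$.

*Partial convexity.* Four visits suffice to borrow, and seven suffice to match complete curves. For $L=7$, the complete data rate holds down to $\delta\asymp n^{-1/6}(\log n)^{-5/3}$.

**Remark 1.** Suppose that $L\ge2k+3$ and that $\|\boldsymbol\beta\|_s\le M$ is assumed under $H_0$ as well. Proposition 2.2.1 with $r=0$ then gives the rate $n^{-1/2}$ for every $\delta$. So $R_2$ is exactly the price of assuming no smoothness bound.

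Both the randomness of the visits and the absence of measurement noise are needed.

**Proposition 2.4.3.**

1. *Consider full-cohort tests that, for almost every realization of the visit times, have conditional size at most $\alpha$ under every null $\boldsymbol\beta$. Their separation rate is at least $c\min\{1,(n\delta^{k+1})^{-1/2}\}$.*
2. *If independent $N(0,\sigma^2)$ errors are added to the $Y_{i,\ell}$, then $\rho_{\rm full}\ge c\min\{1,\sigma(n\delta^{2k+1})^{-1/2}\}$.*

For fixed $\sigma$, the second bound has the order of the standard error of a polynomial fit of degree $k$ to the sub-cohort alone.

## 3 Discussion

The two aims of partial shape inference are compatible when trajectories are smooth and recorded exactly. Outside visits remove subject-level variation, and the same visits reveal whether $\boldsymbol\beta$ is regular enough for this to be safe. By Proposition 2.4.3, an analysis that conditions on the design cannot detect this possibility. Finitely many coefficients, shapes and sub-intervals can be treated together by a Bonferroni correction.

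The results have limits. They determine orders of magnitude, so matching complete curves does not mean matching their constants. The test uses a known bound $M$ and a conservative critical value, and we have not studied its numerical performance or a bootstrap calibration. Its validity needs no smoothness of $\boldsymbol\beta$, but its power is guaranteed only against smooth alternatives. Unbounded error curves and measurement noise that shrinks with $n$ remain open.

## Supplementary Material

### A. Proof of Theorem 2.3.1

We use the following theorem [7, 10]. Real data at points $x_1<\dots<x_N$, with $N>s$, admit an interpolant $g$ with Lipschitz $g^{(s-1)}$ and

$$\|g^{(s)}\|_\infty\le C_s\max_j|g[x_j,\dots,x_{j+s}]|,$$

where $C_s$ depends only on $s$.

**Step 1: construction of $g$.** Divide $[0,1]$ into $N=1/h$ equal cells, and draw a node $x_j$ uniformly from the $j$th cell, independently. The products of $L$ consecutive cells are disjoint. Hence the probability that some $L$ consecutive nodes form a point of $\mathcal B$ is at most $|\mathcal B|/h^L\le1/4$.

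To $x$ in cell $j$, attach the block $\mathbf x(x)=(x_i,\dots,x_{i+s-1})$ with $i=\min(j,N-s+1)$. These nodes are within $Lh$ of $x$. The set $\mathcal E=\{x:(\mathbf x(x),x)\in\mathcal B\}$ has expected measure at most $|\mathcal B|/h^s\le h/4$. By Markov's inequality, we can fix the nodes so that no $L$ consecutive nodes lie in $\mathcal B$ and $|\mathcal E|\le h$.

Interpolate $f$ at the nodes, coordinate by coordinate, using the theorem above. Extend the interpolant to $[0,1]$ by Taylor polynomials of degree $s-1$. This gives $g$ with $\|g^{(s)}\|_\infty\le C$.

Every node satisfies $|g(x_j)|\le K'$, and we can choose $s$ nodes with gaps at least $1/(2s)$. The polynomial interpolating $g$ at those nodes has bounded coefficients. Rolle's theorem, applied to each coordinate of the difference, gives $\|g\|_s\le C$.

Put $r=f-g$. It vanishes at the nodes. For any other $x\notin\mathcal E$, Newton's formula gives

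$$|r(x)|\le|r[\mathbf x(x),x]|\,(Lh)^s\le Ch^s.\tag{A.1}$$

**Step 2: configurations that expose $r(x)$.** Fix $x$. On a side of $x$ that has length at least $1/2$, let

$$U_j=\{t:4L2^jh\le|t-x|<8L2^jh\}\qquad(0\le j\le J),$$

where $J$ is the largest integer with $8L2^Jh\le1/2$. Thus $J\ge0$ and $2^J\ge c/h$.

Call $\mathbf t\in U_{j_1}\times\dots\times U_{j_s}$ *admissible* if its coordinates avoid $\mathcal E$ and are at mutual distances at least $h$. When the coordinates are chosen in turn, these restrictions remove a set of measure at most $h+2sh\le2Lh$. This is at most half of any $U_j$. So if $j_1+\dots+j_s=m$, the admissible points in this box have measure at least $c2^mh^s$.

Suppose that $\mathbf t$ is admissible and $(\mathbf t,x)\notin\mathcal B$. Then $|r[\mathbf t,x]|\le C$, and

$$r[\mathbf t,x]=\frac{r(x)}{\prod_\ell(x-t_\ell)}+\sum_\ell\frac{r(t_\ell)}{(t_\ell-x)\prod_{\ell'\ne\ell}(t_\ell-t_{\ell'})}.$$

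Each denominator in the sum has absolute value at least $h^s$, so the sum is bounded by (A.1). Therefore $|r(x)|\le C_12^mh^s$. Consequently,

$$|r(x)|>C_12^mh^s\quad\Longrightarrow\quad b(x)\ge c\,2^mh^s\,\nu(m),\tag{A.2}$$

where $\nu(m)$ is the number of $(j_1,\dots,j_s)\in\{0,\dots,J\}^s$ with sum $m$.

**Step 3: counting scales.** Let $0\le m\le sJ$, so that $\nu(m)\ge1$. Put $D=\min(m,sJ-m)/s^2$. Any integers $j_1,\dots,j_{s-1}$ within $D$ of $m/s$ lie in $[0,J]$, and so does $m-\sum_{\ell<s}j_\ell$. Hence

$$\nu(m)\ge c\{1+\min(m,sJ-m)\}^{s-1}.$$

Let $\lambda=\min\{|r(x)|,1/y\}/C_2$, where $C_2>C_1$ is large enough that $h^{-s}/C_2\le2^{sJ}$. If $\lambda\le h^s\sqrt y$, then (2.2) holds. Otherwise put $m=\lfloor\log_2(\lambda/h^s)\rfloor$. Then

$$m\ge\max\{0,\tfrac12\log_2y-1\},\qquad sJ-m\ge\log_2y,\qquad|r(x)|>C_12^mh^s.$$

By (A.2), $b(x)\ge c\lambda(1+\log y)^{s-1}$. Since $s-1=L-2$, this proves (2.2). ∎

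### B. Proof of Proposition 2.2.1

Since $h^L\asymp1/n$ and $w\asymp\delta$, every $u\in[u_0,1]$ satisfies

$$u^{-k}h^s\le Cn^{-1/2}u^{L/2-k-1}\le CR_1.\tag{B.1}$$

**Step 1: the kernels.** For dyadic $u\ge w$ we have $|\Pi_u\psi|\le Cu^{-k-1}$. If $u\le|I_0|$, this follows from $u\asymp w$ and $|\psi|\le Cw^{-k-1}$. If $u>|I_0|$, then $\Pi_u\psi(x)$ is $\theta$ applied to the polynomial reproducing kernel of the cell containing $I_0$, and the $k$th derivative of that kernel is $O(u^{-k-1})$. Thus $|\psi_Q|\le C|Q|^{-k-1}$ and $|\psi_*|\le C$.

Put $\mu=\Sigma g$. If $w\ge h$, then $\Pi_{u_0}\psi=\psi$. If $w<h$, then $|\theta(\mu-\Pi_h\mu)|\le Ch^{s-k}$. To see this, use the Taylor bound for the $k$th derivative on one cell when $h\ge|I_0|$, and use $w\asymp h$ otherwise. In all cases, (2.1) and (B.1) give

$$\Big|\theta(\mu)-\int\psi_*\mu-\sum_Q\int\psi_Q\mu\Big|\le CR_1.\tag{B.2}$$

**Step 2: the weights.** For $Q\in\mathcal Q$, write $u=|Q|$ and $n_Q=nu^L\ge A$. The expected count in each bin is at least $cn_Q/m_Q\ge cn_Q^{1/3}$. Let $\mathcal G$ be the event that all bins, including those of $\widehat F_*$, contain at least half of their expected counts. Chernoff's bound gives

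$$\Pr(\mathcal G^c)\le C\sum_{\text{dyadic }u\ge h}(nu^L)^{2/3}\exp\{-c(nu^L)^{1/3}\}\le\alpha/4$$

when $A$ is large. On $\mathcal G$,

$$\int\psi_Q\widehat F_Q=\sum_{i\in Q}\omega_{i,Q}Z_{i,Q},\qquad|\omega_{i,Q}|\le\frac{Cu^{-k}}{n_Q},\qquad\sum_{i\in Q}|\omega_{i,Q}|\le Cu^{-k}.\tag{B.3}$$

The weights depend only on the bin memberships.

**Step 3: the smooth part.** Let $Z^0_{i,Q}$ and $\widehat F^0_Q$ be computed from $\mathbf X_i^\top g+\varepsilon_i$ in place of $Y_i$. Newton's formula gives $|Z^0_{i,Q}|\le Cu^s$.

Given that $i$ belongs to $Q$, its first $s$ visits are independent of the last one. Hence

$$\mathrm E(Z^0_{i,Q}\mid i\in Q,\ T_{i,L}=x)=F_Q(x):=\mu(x)-\bar P_Q(x),$$

where $\bar P_Q$ is the conditional mean of the polynomial interpolating $\mu$ at the first $s$ visits. It has degree less than $s$, so $\int\psi_QF_Q=\int\psi_Q\mu$. This is why $\pi$ need not be known. Rolle's theorem gives $|F_Q'|\le Cu^{s-1}$ on $Q$.

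Because $s\ge2$, a subject that belongs to $Q$ has $T_{i,1}$ and $T_{i,s}$ in different halves of $Q$. A subject therefore belongs to at most one $Q$. Condition on the interval and bin to which each subject belongs. The variables $Z^0_{i,Q}$ are then independent. On $\mathcal G$, the conditional bias of $\int\psi_Q\widehat F_Q^0$ for $\int\psi_Q\mu$ is at most

$$Cu^{s-k}/m_Q\le Cn^{-1/2}u^{L/2-k-1}n_Q^{-1/6}.$$

These biases sum to at most $CR_1$, by (B.1) and $\sum_Qn_Q^{-1/6}\le C$. By (B.3), the total conditional variance is at most

$$C\sum_Q\frac{u^{2s-2k}}{n_Q}=\frac Cn\sum_Qu^{L-2k-2}\le CR_1^2.$$

The same calculation with $u=1$, conditioning on its own bins, bounds the bias and standard deviation of $\int\psi_*\widehat F_*^0$ by $Cn^{-1/2}$.

**Step 4: the rough part.** On $\mathcal S$, the quantity

$$\mathbf X_i^\top r(T_{i,\ell})=Y_{i,\ell}-\mathbf X_i^\top g(T_{i,\ell})-\varepsilon_i(T_{i,\ell})$$

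is bounded. Its absolute value is therefore at most $C\min\{|r(T_{i,\ell})|,1\}$. The Lagrange polynomials defining $P_i$ are bounded on $Q$, because their nodes are $u/(2s-1)$ apart. So on $\mathcal S\cap\mathcal G$,

$$\Big|\int\psi_Q(\widehat F_Q-\widehat F_Q^0)\Big|\le\frac{Cu^{-k}}{n_Q}\sum_{i\in Q}\sum_\ell\min\{|r(T_{i,\ell})|,1\}.$$

The right side has expectation at most

$$Cu^{-k}n_Q^{-1}\cdot nu^s\int_Q\min(|r|,1)\le Cu^{-k}h^s.$$

The term with $\widehat F_*$ obeys the same bound with $u=1$. Since $k\ge1$, the sum over all terms is at most $Cu_0^{-k}h^s\le CR_1$.

By (B.2) and the inequalities of Chebyshev and Markov, the vector in the definition of $\hat\theta$ is within $CR_1$ of $\Sigma\theta(g)$ on $\mathcal S$, outside an event of probability $3\alpha/4$. Finally, $|\theta(g)|\le C$, and $\|\widehat\Sigma-\Sigma\|\le Cn^{-1/2}$ with probability at least $1-\alpha/4$. Together with (C2), this proves the claim for $n$ larger than a constant. ∎

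### C. Upper bounds in Theorem 2.4.1

For bounded $n$ there is nothing to prove, because all three separation rates are at most $M$.

Put $K'=\sqrt{2M}(K+M)$. By (C2), every $z\in\mathbb R^p$ satisfies $\mathrm E(\mathbf X^\top z)^2\ge|z|^2/M$ and $|\mathbf X^\top z|\le M|z|$. It follows that

$$|z|>K'\quad\Longrightarrow\quad\Pr(|\mathbf X^\top z|>K+M)\ge1/(2M^3).\tag{C.1}$$

**Full cohort, $L\ge k+2$: size.** Let $\boldsymbol\beta$ satisfy $H_0$, and define $\mathcal B$ as in Theorem 2.3.1 with $f=\boldsymbol\beta$. By (C1), (C3) and (C.1), each subject violates the screen with probability at least $c|\mathcal B|$. If $|\mathcal B|>h^L/4$, then $\Pr(\mathcal S)\le e^{-cA/4}\le\alpha$ for large $A$, and we are done.

Otherwise, take $g$ from Theorem 2.3.1 and put $r=\boldsymbol\beta-g$. Integrating (2.2) with $y=1$ verifies the assumption of Proposition 2.2.1. It remains to show that

$$\theta(g_1)\ge-C(R_1+R_2).\tag{C.2}$$

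For $x\in[a_0,a_0+w]$, the null hypothesis gives $\Delta_w^kg_1(x)\ge-|\Delta_w^kr(x)|$. Smoothness gives $\Delta_w^kg_1(x)\ge-C\delta^k$. Hence

$$\theta(g_1)\ge-C\delta^{-k-1}\int_{\mathcal I}\min(|r|,\delta^k).$$

Apply (2.2) with $y=\max(1,h/\delta)$. Then $\delta^k\le1/y$ and $1+\log y\asymp\Lambda$. Since $\int b\le C/n$, we obtain

$$\theta(g_1)\ge-C\big(\delta^{-k}h^s\sqrt y+R_2\big).$$

If $\delta\ge h$, the first term is at most $CR_1$ by (B.1). If $\delta<h$, it equals $h^L/(\delta^{k+1}\sqrt y)$, which is at most $CR_2$. This proves (C.2), so (2.3) has size at most $\alpha$ when $C_*$ is large.

**Full cohort, $L\ge k+2$: power.** Under $H_1(\rho)$, the event $\mathcal S$ has probability one and $\theta(\beta_1)\le-\rho$. Proposition 2.2.1 with $r=0$ gives power at least $1-\alpha$ once $\rho\ge C(R_1+R_2)$.

**Sub-cohort.** We may assume that $n\delta^{k+1}$ exceeds a large constant. Select the subjects whose visits $1,\dots,k+1$ lie in $\mathcal I$. With probability at least $1-\alpha/4$, their number is of order $n\delta^{k+1}$. Let $W_i$ and $\gamma_i$ be the divided differences of $Y_i$ and $\boldsymbol\beta$ at these visits. Reject if all $|W_i|\le K$ and the first least squares coefficient of $W_i$ on $\mathbf X_i$ is below $-C(n\delta^{k+1})^{-1/2}$.

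Let $\kappa=\Pr(i\text{ is selected},\,|\gamma_i|>K')$. By (C.1), this screen is passed with probability at most $e^{-cn\kappa}$. Under $H_0$ we may thus assume that $n\kappa\le C$, and under $H_1$ we have $\kappa=0$.

The variables $W_i^0=W_i-\mathbf X_i^\top\gamma_i1\{|\gamma_i|>K'\}$ are bounded, and

$$\mathrm E(\mathbf X_iW_i^0\mid\text{selected})=\Sigma\bar\gamma,\qquad\bar\gamma=\mathrm E(\gamma_i1\{|\gamma_i|\le K'\}\mid\text{selected}).$$

When the screen is passed, $\sum_i|W_i-W_i^0|\le C\sum_i1\{|\gamma_i|>K'\}$, where the sums run over selected subjects. The right side has bounded expectation. By the inequalities of Chebyshev and Markov, the least squares coefficient is then within $C(n\delta^{k+1})^{-1/2}$ of $\bar\gamma_1$, outside an event of probability $\alpha$. We have $\bar\gamma_1\ge0$ under $H_0$ and $\bar\gamma_1\le-\rho/k!$ under $H_1(\rho)$, which proves the bound.

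For $L=k+1$, we have $R_1=(n\delta^{k+1})^{-1/2}$. This test therefore also gives the upper bound for $\rho_{\rm full}$ in that case.

**Complete curves.** Fix distinct $t_0,\dots,t_k\in\mathcal I$ and regress $Y_i[t_0,\dots,t_k]$ on $\mathbf X_i$. The regression errors are conditionally centered and bounded by $M$. So $\beta_1[t_0,\dots,t_k]$ is estimated at the rate $n^{-1/2}$, uniformly in $\boldsymbol\beta$. ∎

### D. Lower bounds in Theorem 2.4.1, and proof of Proposition 2.4.3

Fix any laws of $T$ and $\mathbf X$ that satisfy (C1) and (C2). Let $\varepsilon(t)=c_1\sum_{j=0}^s\xi_jt^j$, independently of $\mathbf X$. Here the $\xi_j$ are independent, with a symmetric density supported on $[-1,1]$ whose square root is Lipschitz on $\mathbb R$. For small $c_1$, condition (C3) holds. Shifting $(\xi_j)$ by a vector $z$ changes its law by a squared Hellinger distance of at most $C\min(1,|z|^2)$.

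Put $q(t)=(t-a)^k/k!$. For $\rho\le1$ and a smooth function $\phi$ that equals $q$ on $\mathcal I$, compare

$$\boldsymbol\beta^{1}=-\rho q\,\mathrm e_1\in H_1(\rho)\qquad\text{with}\qquad\boldsymbol\beta^{0}=\rho(\phi-q)\,\mathrm e_1\in H_0.$$

Let $V(\phi)$ be the coefficient vector of the polynomial of lowest degree that interpolates $\phi$ at the recorded visits of a subject. Given the design, the two laws differ by a shift of $(\xi_j)$ equal to $\rho X_1V(\phi)/c_1$. The squared Hellinger distance for one subject is therefore

$$\mathsf H^2\le C\,\mathrm E\min\{1,\rho^2|V(\phi)|^2\}.\tag{D.1}$$

The total variation distance between the two samples is at most $(n\mathsf H^2)^{1/2}$. So no test has both error probabilities at most $\alpha$ when $n\mathsf H^2$ is below a small constant.

**Complete curves.** Take $\phi=q$. The shift has size at most $C\rho$, which gives $\rho_{\rm comp}\ge cn^{-1/2}$.

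**Sub-cohort.** Again take $\phi=q$. If $j\ge1$ visits fall in $\mathcal I$, Newton's formula gives $|V(q)|\le C\delta^{(k+1-j)_+}$. If none does, then $V(q)=0$. Hence

$$\mathrm E|V(q)|^2\le C\sum_{j=1}^L\delta^{\,j+2(k+1-j)_+}\le C\delta^{k+1},\tag{D.2}$$

and the lower bound for $\rho_{\rm sub}$ follows.

**Full cohort: an interpolation bound.** Let $\chi$ be smooth, equal to one on $[-1,1]$ and supported on $[-2,2]$. For $\delta\le u\le1$, put $\phi_u(t)=q(t)\chi\{(t-a)/u\}$. With $d_\ell=|T_\ell-a|$, we claim that

$$|V(\phi_u)|\le\frac{Cu^{k+1}\,1\{\min_\ell d_\ell\le2u\}}{\prod_{\ell=1}^L\max(d_\ell,u)}.\tag{D.3}$$

If the indicator vanishes, so does the interpolant. Otherwise, call a visit *far* if $d_\ell>4u$. Let $j\ge1$ be the number of other visits, and put $\Omega(t)=\prod_{\rm far}(t-T_\ell)$. The interpolant of $\phi_u$ is $\Omega$ times the interpolant of $\phi_u/\Omega$ at those $j$ visits.

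On the support of $\phi_u$, every far visit satisfies $|t-T_\ell|\ge d_\ell/2\ge2u$. So the $i$th derivative of $\phi_u/\Omega$ is at most $Cu^{k-i}/\prod_{\rm far}d_\ell$. Newton's formula involves only $i\le j-1$, and (D.3) follows.

**The term $R_1$.** Let $u$ range over the numbers $2^j\delta\le1$ with $j\ge0$. Put

$$S=\sum_uu^{L-2k-2}\asymp v(\delta),\qquad\phi=S^{-1}\sum_uu^{L-2k-2}\phi_u.$$

Then $\phi=q$ on $\mathcal I$. For $u\le u'$, condition (C1) gives

$$\mathrm E\frac1{\max(d_\ell,u)\max(d_\ell,u')}\le\frac{C\log(eu'/u)}{u'}.$$

Independence of the visits and (D.3) now give

$$\mathrm E\,|V(\phi_u)|\,|V(\phi_{u'})|\le C(u/u')^{k+1}(u')^{2k+2-L}\log^L(eu'/u).$$

Therefore

$$\mathrm E|V(\phi)|^2\le\frac C{S^2}\sum_uu^{L-2k-2}\sum_{u'\ge u}(u/u')^{k+1}\log^L(eu'/u)\le\frac CS.$$

By (D.1), $\rho_{\rm full}\ge c\min(1,R_1)$.

**The term $R_2$.** Take $\phi=\phi_\delta$ and put $z=\rho\delta^k$. The indicator in (D.3) requires some visit within $2\delta$ of $a$, and a given visit does this with probability at most $C\delta$. For each of the other $s$ visits, $\max(d_\ell,\delta)$ lies in $[2^j\delta,2^{j+1}\delta)$ with probability at most $C2^j\delta$. Grouping these $s$ indices by their sum $m$ gives

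$$\mathsf H^2\le C\delta\sum_{m\ge0}(m+1)^{s-1}\,2^m\delta^s\min\Big\{1,\Big(\frac z{2^m\delta^s}\Big)^2\Big\}\le C\delta z\log^{L-2}\Big(e+\frac z{\delta^s}\Big).$$

If $\rho\le c\min(1,R_2)$ with $c\le1$, then $z/\delta^s\le1/(n\delta^L)$, and so $n\mathsf H^2\le Cc$. Thus $\rho_{\rm full}\ge c\min(1,R_2)$ for a small constant $c$. This completes the proof of Theorem 2.4.1. ∎

**Proof of Corollary 2.4.2.** Parts 1 and 2 follow from the definition of $R_1$ and from $R_2\le(n\delta^{k+1})^{-1}$. For part 3, we have $\Lambda\asymp\log n$ when $n^{-2}\le\delta\le n^{-1/(2k+2)}$. For larger $\delta$ both expressions are of order $n^{-1/2}$, and for smaller $\delta$ both are of order one. Part 4 follows from part 3 and from $v(\delta)\to\infty$ when $L\le2k+2$. ∎

**Proof of Proposition 2.4.3.** For part 1, fix the visit times, which are almost surely distinct. Let $q_i$ be the polynomial of lowest degree interpolating $q$ at the visits of subject $i$ in $\mathcal I$, with $q_i=0$ if there are none. Define $\boldsymbol\beta^0$ to be $\rho(q_i-q)(T_{i,\ell})\,\mathrm e_1$ at each visit $T_{i,\ell}\notin\mathcal I$, and zero elsewhere.

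This function satisfies $H_0$, and $\boldsymbol\beta^0-\boldsymbol\beta^1=\rho q_i\mathrm e_1$ at every visit of subject $i$. The conditional power at $\boldsymbol\beta^1$ is thus at most $\alpha+C\rho(\sum_i|q_i|^2)^{1/2}$, where $|q_i|$ is the norm of the coefficient vector. Averaging over the visits and using (D.2) bounds the power by $\alpha+C\rho(n\delta^{k+1})^{1/2}$.

For part 2, take $\varepsilon=0$ and $\phi=\phi_\delta$. The Kullback–Leibler divergence between the two samples is at most

$$Cn\rho^2\sigma^{-2}\int\phi_\delta^2\le Cn\rho^2\sigma^{-2}\delta^{2k+1}.$$

Pinsker's inequality finishes the proof. ∎
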